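\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=default]{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
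\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Dir}{Dir}

\title{Learning a Latent Simplex without Pure Points\\ under Constant Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent simplex problem we observe $n$ perturbed points of an unknown $k$-vertex simplex, we know only that the perturbation has bounded spectral norm, and we must find the vertices. The algorithms of Bhattacharyya and Kannan (SODA, 2020) and of Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou (ICLR, 2021) need many latent points close to every vertex. They also need the noise to be smaller than the signal by a polynomial in $k$. We remove both requirements.

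Suppose that an unknown subset of the latent points, possibly an inverse polynomial fraction, is drawn from the uniform distribution on the simplex or from a sparser symmetric Dirichlet distribution. An adversary places the other latent points anywhere in the simplex, and then perturbs all the points. We give a polynomial time algorithm that recovers the vertices with relative root mean square error $O(\epsilon^{1/3})$, where $\epsilon$ is the noise-to-signal ratio in spectral norm. Neither the error nor the tolerated noise depends on $k$. For the uniform distribution we show that this rate is optimal up to a factor of $\sqrt{\log(1/\epsilon)}$, even with unbounded computation.

Here no latent point need be near a vertex, and the adversary controls the moments of the data. Our algorithm assigns to each data point a pseudo-distribution that depends almost linearly on the point, and maximizes a determinant. It succeeds under a deterministic condition that is preserved when points are added. We verify this condition for Dirichlet samples with an explicit polynomial identity.
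\end{abstract}

\section{Introduction}

Let $\bM\in\R^{d\times k}$ hold the vertices of a simplex, and let $\bW\in\R^{k\times n}$ be column-stochastic, so that the columns of $\bP=\bM\bW$ are points of the simplex. We observe a matrix $\bA$ that is close to $\bP$ in spectral norm, and we want to recover $\bM$. Bhattacharyya and Kannan \cite{BK20} proposed this problem as a common form of topic modeling, mixed membership community detection and clustering. They solved it in time roughly $k\cdot\nnz(\bA)$, and Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou \cite{BBKWZ21} reached input-sparsity time under a further assumption on the spectrum. The formulation is attractive because it is robust in two ways: the noise is adversarial, and most of the latent points are adversarial too.

Both algorithms optimize linear functions over averages of data points. They can therefore find a vertex only if many latent points are close to it, which is their \emph{Proximate Latent Points} assumption. It fails as soon as the data is well mixed. A uniformly random point of the simplex puts half of its weight on a given vertex with probability $2^{-(k-1)}$. Both algorithms also need the noise to be smaller than the signal by a polynomial in $k$, which is $k^9$ in \cite{BBKWZ21}. We show that both kinds of robustness can be kept without either requirement. Our model is the following, where $\Dir(\beta)$ is the Dirichlet distribution with all $k$ parameters equal to $\beta$.

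\begin{definition}[Semi-Random Latent Simplex Model]\label{def:model}
Let $k\ge2$ and $\beta\in[1/k,1]$. We observe $\bA\in\R^{d\times n}$, and $\bP=\bM\bW$ is as above. The numbers $k,\beta,s,\Delta,N$ and $\epsilon\in(0,1)$ are known.
\begin{enumerate}
\item \textbf{Non-Degeneracy.} The $k$ singular values of $\bM$ lie in $[s,\Delta]$, where $s>0$.
\item \textbf{Some Random Latent Points.} For an unknown set of $N$ indices $j$, the columns $\bW_{*,j}$ are independent samples from $\Dir(\beta)$. An adversary sees them and chooses the other $n-N$ columns to be any probability vectors.
\item \textbf{Spectrally Bounded Perturbation.}\label{a:noise} The adversary then chooses any $\bA$ with
\[\|\bA-\bP\|_2\le\epsilon\cdot s\cdot\frac{\sqrt N}{k\sqrt\beta}.\]
\end{enumerate}
\end{definition}

The choice $\beta=1/k$ is the prior used in \cite{BK20,BBKWZ21}, and $\beta=1$ is the uniform distribution. Up to a constant, $\sqrt N/(k\sqrt\beta)$ is the least singular value of the random part of $\bW$. Thus $\epsilon$ is the noise-to-signal ratio. It must be at most a constant: otherwise, for orthonormal vertices and $N=n$, the adversary can move every point to the centroid. We measure the root mean square error of the vertices,
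\[\dist(\widehat\bM,\bM)=\min_{\pi\in S_k}\Big(\frac1k\sum_{i=1}^k\|\widehat\bM_{*,i}-\bM_{*,\pi(i)}\|_2^2\Big)^{1/2}.\]

\begin{theorem}[Learning a Latent Simplex without Pure Points]\label{thm:main}
There is an absolute constant $C$ and an algorithm that, given $\bA$ from Definition~\ref{def:model} with $N\ge(k/\epsilon)^C$, outputs $\widehat\bM$ such that with probability at least $9/10$,
\[\dist(\widehat\bM,\bM)\le C\epsilon^{1/3}\Delta.\]
It runs in time $\widetilde O\big(k\cdot\nnz(\bA)+(n+d)k^2\big)+d\cdot\poly(k,1/\epsilon,n/N)$.\footnote{$\widetilde O$ hides polylogarithmic factors. The degree of the polynomial is an absolute constant.}
\end{theorem}

So a sufficiently small \emph{constant} noise-to-signal ratio suffices for every $k$. The exponent $1/3$ and the use of an average over the vertices are both forced by the model.

\begin{theorem}[The Rate is Optimal (informal)]\label{thm:lower-informal}
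Let $\beta=1$, $N=n/2$, $s=1/2$ and $\Delta=2$. For large $k$, every estimator has error $\Omega(\epsilon^{1/3}/\sqrt{\log(1/\epsilon)})$ with constant probability. In fact the same data can come from two simplices for which an $\Omega(\epsilon^{2/3}/\log(1/\epsilon))$ fraction of the vertices of one are far from all vertices of the other.
\end{theorem}

Like the earlier algorithms, ours rests on a deterministic condition. Definition~\ref{def:scattered} calls $\bW$ \emph{$(t,\nu,\tau)$-scattered} if nonnegative combinations of its columns sweep out a slightly inflated ball around $\one$ that comes within $\tau$ of every facet of the orthant. The coefficients must be certifiably nonnegative polynomials of degree $t$ that vary by at most $1/\nu$ in Euclidean norm.

\begin{theorem}[Deterministic Guarantee]\label{thm:det}
Suppose that $\bW$ is $(t,\nu,\tau)$-scattered, that the singular values of $\bM$ lie in $[s,\Delta]$, and that $\|\bA-\bM\bW\|_2\le\epsilon s\nu$. Given $\bA$ and these parameters, one can compute in time $\poly(n,d,k^t,1/\epsilon)$ a matrix $\widehat\bM$ with $\dist(\widehat\bM,\bM)=O(\sqrt{\epsilon+\tau})\,\Delta$, with probability at least $9/10$.
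\end{theorem}

\paragraph{Related Work.}
Nearly pure points are also assumed in separable nonnegative matrix factorization \cite{AGKM12} and in the extension of \cite{BK20} to general polytopes \cite{BKK23}. The latter lowers the dependence of the noise on $k$ to $\sqrt k$.

Without pure points there are two main approaches. The first is the method of moments, which learns a simplex from uniform or Dirichlet samples \cite{AFHKL12,AGR13}. Its sum-of-squares versions tolerate noise with bounded higher moments \cite{BKS15} or a small fraction of outliers \cite{KSS18}. They need the bulk of the data to follow the model. Our adversary, who is monotone in the sense of \cite{FK01}, can make almost all the data a perfect sample from a smaller decoy simplex.

The second approach looks for the enclosing simplex of least volume. This is the true simplex under the \emph{sufficiently scattered} condition \cite{HSS14,FMHS15,LMLCA15}, and our condition is a certifiable, quantitative form of that one. Barbarino, Gillis and Saha \cite{BGS25} prove that the exact optimum is stable when each column is perturbed by an amount inverse polynomial in $k$. That program is nonconvex, and these works give no polynomial time algorithm for it; see also the discussion in \cite{AG21}. Lin et al.\ \cite{LWMCW18} replace it with the largest inscribed ellipsoid, which they compute by enumerating the facets of the hull of the data. Ge and Zou \cite{GZ15} give an efficient algorithm when many points lie on faces of the simplex, the others are in general position, and the noise is inverse polynomial.

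\paragraph{Scope.}
Theorem~\ref{thm:main} is about what is possible in polynomial time. The degree of the polynomial is very large, and we have not tried to reduce it. The error is relative to $\Delta\ge\|\bM\|_2$, and the prior must be symmetric. When nearly pure points are available and the noise is very small, the algorithms of \cite{BK20,BBKWZ21} remain preferable: they are faster and their error is linear in the noise.

\section{Connection to Stochastic Models}

\subsection{Topic Models}
In Latent Dirichlet Allocation \cite{BNJ03} the columns of $\bM$ are distributions over words, and $\bA_{*,j}$ is the empirical distribution of $m$ words drawn from $\bP_{*,j}$. A document mixes about $k\beta$ topics, so nearly pure documents become exponentially rare as $k\beta$ grows. Since $\E\|\bA_{*,j}-\bP_{*,j}\|_2^2\le1/m$, Markov's inequality gives $\|\bA-\bP\|_2\le10\sqrt{n/m}$ with probability $0.99$. Assumption~\eqref{a:noise} then holds once $m\ge100k^2\beta n/(\epsilon^2s^2N)$. The topic proportions of the other $n-N$ documents may be correlated in any way.

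\subsection{Mixed Membership Stochastic Block Models}
In the bipartite reduction of \cite{BK20}, the columns of $\bW$ are the membership vectors of $n$ vertices, and $\bA$ records their edges to $d\le n$ other vertices. If all edge probabilities are at most $p$ and $pn\ge\log n$, then $\|\bA-\bP\|_2=O(\sqrt{pn})$ with high probability \cite{BvH16}. So Theorem~\ref{thm:main} applies with $\epsilon=O(k\sqrt{\beta pn/N}/s)$. No vertex has to belong mostly to one community.

\subsection{Adversarial Clustering}
Suppose that $\delta n$ latent points sit at each vertex, that the others are anywhere in the simplex, and that $\|\bA-\bP\|_2\le\sigma\sqrt n$. We check after Definition~\ref{def:scattered} that $\bW$ is then $(4,\sqrt{\delta n}/2,0)$-scattered. Theorem~\ref{thm:det} applies with $\epsilon=2\sigma/(s\sqrt\delta)$. This is the ratio $\sigma/\sqrt\delta$ of \cite{BK20}, so one condition covers both pure and fully mixed data.

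\section{Preliminaries}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The $i$-th largest singular value is $\sigma_i(\cdot)$. The map $\clip_\Delta$ replaces each singular value $\sigma$ of a matrix by $\min(\sigma,\Delta)$. It is the Frobenius projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. We count arithmetic operations on real numbers. As usual, we treat singular value decompositions and bounded semidefinite programs as solved exactly.

Let $\cP_t$ be the space of polynomials of degree at most $t$ in $v=(v_1,\dots,v_k)$, and let $\cP_t^\circ$ consist of those with no constant term. We write $p^\circ=p-p(0)$, and $|p|$ for the sum of the absolute values of the coefficients of $p$. For even $t$, let $\Sigma_t$ be the convex cone of polynomials $s_0+(1-\|v\|^2)s_1$, where $s_0$ and $s_1$ are sums of squares of degrees at most $t$ and $t-2$. We write $p\preceq_tq$ if $q-p\in\Sigma_t$. A \emph{pseudo-expectation of degree $t$} is a linear functional $\pE$ on $\cP_t$ that is nonnegative on $\Sigma_t$ and has $\pE[1]=1$. Every distribution on the unit ball gives one, and the set of all of them is described by a semidefinite constraint of size $k^{O(t)}$.

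\begin{fact}[Rules for Certificates]\label{fact:sos}
\leavevmode
\begin{enumerate}
\item[(a)] $\Sigma_t\cdot\Sigma_{t'}\subseteq\Sigma_{t+t'}$, and the mean of an integrable random element of $\Sigma_t$ lies in $\Sigma_t$.
\item[(b)] Every $p\in\cP_t$ satisfies $p\preceq_t|p|$.
\item[(c)] If $p_a\in\Sigma_r$, $\sum_ap_a=1$ and $q_a\in\cP_t$, then $(\sum_ap_aq_a)^2\preceq_{2r+2t}\sum_ap_aq_a^2$.
\item[(d)] If $z\in(\cP_2)^k$ and $\|z\|^2\preceq_41$, then $p\in\Sigma_t$ implies $p\circ z\in\Sigma_{2t}$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (a) and (d) follow from the definition and from convexity in finite dimension. For (b), note that $1-v_i^2\in\Sigma_2$. By telescoping, $1-m^2\in\Sigma_t$ for every monomial $m$ of degree at most $t/2$. For two such monomials, $2(1\pm mm')=(m\pm m')^2+(1-m^2)+(1-m'^2)$. For (c), the difference of the two sides is $\sum_{a<b}p_ap_b(q_a-q_b)^2$.
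\end{proof}

\begin{definition}[Scattered Latent Points]\label{def:scattered}
Let $\psi_\theta(x)=(1-x)(1-\theta x)$, and let $\tau\in[0,1/2]$. A column-stochastic matrix $\bW\in\R^{k\times n}$ is \emph{$(t,\nu,\tau)$-scattered} if for each $\theta\in\{0,1/2\}$ there are $\lambda_1,\dots,\lambda_n\in\Sigma_t$ such that, as polynomials,
\[\sum_{j=1}^n\bW_{ij}\lambda_j(v)=\tau+(1-\tau)\psi_\theta(v_i)\quad\text{for all }i\in[k],\qquad\text{and}\qquad\sum_{j=1}^n(\lambda_j^\circ)^2\preceq_{2t}\frac1{\nu^2}.\]
\end{definition}

For $\theta=\tau=0$ this implies that the cone of the columns contains the unit ball around $\one$, which touches every facet of the orthant. The case $\theta=1/2$ inflates the ball away from the facets. \emph{Appending columns to $\bW$ preserves the condition}, since we may give them $\lambda_j=0$.

If $\delta n$ columns equal $e_i$ for each $i$, give each of them $\lambda_j=\psi_\theta(v_i)/(\delta n)$. Then
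\[\sum_j(\lambda_j^\circ)^2=\frac1{\delta n}\sum_iv_i^2(1+\theta-\theta v_i)^2\preceq_8\frac4{\delta n},\]
which proves the claim made for clustering.

\section{Technical Overview}

\paragraph{Our Techniques.}
A low-rank approximation reduces the problem to $k$ dimensions. The data is then $\bX=\bB\bW+\bF$, where $\bB$ is square and $\bF$ is the noise.

A latent point with weights $w$ defines a distribution over the $k$ vertices. Label the vertices by an orthonormal basis $o_1,\dots,o_k$ of $\R^k$. Each latent point then becomes a distribution on the unit ball, and the moments of this distribution are linear in the point. We search for an assignment of this kind, with pseudo-expectations in place of distributions. Among all of them we maximize the determinant of the linear map from a point to its mean. This is a relaxation of volume minimization. It is convex because we are free to rotate the labels, and so may require the map to be positive semidefinite.

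The multipliers $\lambda_j$ form a dual solution, which the algorithm never has to find. We apply the $j$-th pseudo-expectation to $\lambda_j$ and sum over $j$. This shows that, in the coordinates of the true simplex, the mean map has trace at most about $k$. Its determinant is at least $1$, so it is close to a rotation in most directions. The adversarial latent points only add constraints that the truth satisfies, and they play no part in this argument.

Three further steps keep $k$ out of the bounds. First, we do not bound the effect of the noise one moment at a time, since there are $k^{\Theta(t)}$ moments. We measure it in the $L^2$ norm of an auxiliary pseudo-expectation $\pE_0$, which is itself a variable of the program. One application of the Cauchy--Schwarz inequality then controls all of the noise.

Second, at constant noise a few directions can be entirely wrong, so we cannot round by inverting the mean map. We use instead the \emph{subspace} spanned by the first and second pseudo-moments, which does not depend on the unknown coordinates. A block of its projection matrix is close to $\sum_io_i^{\otimes3}$, and we decompose this tensor.

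Third, we need multipliers for Dirichlet samples whose degree and variance do not grow with $k$. Rescaling independent Gamma variables would move their means to the right place, but the likelihood ratio is not a polynomial. We replace it by the square of a linear form, which is correct to first order in every coordinate. We then pick one coordinate $i$ with weight $v_i^2$ and reweight it separately. This cancels the higher order terms exactly.

\begin{mdframed}[frametitle={Algorithm 1: Learning a Scattered Latent Simplex},frametitlerule=true,nobreak=true]
\textbf{Input:} A matrix $\bX\in\R^{k\times n}$ and parameters $t,\nu,s,\Delta,\epsilon$.
\begin{enumerate}
\item The variables are pseudo-expectations $\pE_1,\dots,\pE_n$ of degree $2t$ and $\pE_0$ of degree $4t$, a linear map $L:\cP_{2t}^\circ\to\R^k$, and numbers $\xi_j\ge0$ with $\sum_j\xi_j\le\epsilon^2\nu^2k^2$. Let $\bS$ have columns $L[v_1],\dots,L[v_k]$. Maximize $(\det\bS)^{1/k}$ subject to $\bS$ being symmetric positive semidefinite and, for all $p\in\cP_{2t}^\circ$ and $j\in[n]$,
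\begin{align}
\|L[p]\|^2&\le(k/s^2)\,\pE_0[p^2],\label{eq:c1}\\
\big(\pE_j[p]-\langle L[p],\bX_{*,j}\rangle\big)^2&\le\xi_j\,\pE_0[p^2].\label{eq:c2}
\end{align}
\item Let $\Phi(v)=(v,v\otimes v)/\sqrt2$. Form the $(k+k^2)\times k$ matrix with rows $L[\Phi_a]^T$, and compute the projection matrix onto its column span. Let $\bT_0$ be twice the lower left $k^2\times k$ block of this projection, viewed as a tensor of order three.
\item Run the algorithm of Lemma~\ref{lem:round} on $\bT_0$ with $\zeta=\epsilon$. Let $\widehat\bO$ have its outputs as columns.
\end{enumerate}
\textbf{Output:} $\widehat\bB=\clip_\Delta(\bS^{-T})\,\widehat\bO$.
\end{mdframed}

By Schur complements, \eqref{eq:c1} and \eqref{eq:c2} are linear matrix inequalities. The objective is concave and has a semidefinite representation. So Step 1 is a semidefinite program of size $nk^{O(t)}$, and its variables are bounded by Fact~\ref{fact:sos}(b).

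\section{Full Analysis}

This section proves the following guarantee for Algorithm 1, and then deduces Theorem~\ref{thm:det}. In $k$ dimensions only the Frobenius norm of the noise matters.

\begin{theorem}[Recovery in $k$ Dimensions]\label{thm:core}
Let $\bX=\bB\bW+\bF$, where $\bW$ is $(t,\nu,\tau)$-scattered, $\bB\in\R^{k\times k}$ has singular values in $[s,\Delta]$, and $\|\bF\|_F\le\epsilon s\nu\sqrt k$. Let $\eta=\epsilon+\tau$. With probability at least $0.99$, Algorithm 1 outputs $\widehat\bB$ with $\dist(\widehat\bB,\bB)=O(\sqrt\eta)\,\Delta$.
\end{theorem}

We first check that the true simplex gives a feasible solution.

\begin{lemma}[Feasibility]\label{lem:feasible}
The optimal solution has $\det\bS\ge1/|\det\bB|$.
\end{lemma}
\begin{proof}
Choose an orthogonal matrix $\bO$, with columns $o_i$, such that $\bB^{-T}\bO^T$ is positive definite. For a polynomial $p$ let $\vec p=(p(o_1),\dots,p(o_k))$. Set
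\[\pE_j[p]=\langle\vec p,\bW_{*,j}\rangle,\qquad\pE_0[p]=\tfrac1k\langle\vec p,\one\rangle,\qquad L[p]=\bB^{-T}\vec p,\qquad\xi_j=k\|\bF_{*,j}\|^2/s^2.\]
Then $\|\vec p\|^2=k\,\pE_0[p^2]$, which gives \eqref{eq:c1}. The left side of \eqref{eq:c2} is $\langle L[p],\bF_{*,j}\rangle^2$, so \eqref{eq:c2} follows from \eqref{eq:c1}. Finally, $\sum_j\xi_j\le\epsilon^2\nu^2k^2$ and $\bS=\bB^{-T}\bO^T$.
\end{proof}

Fix the optimal solution and define $\Lambda_i[p]=\langle L[p],\bB_{*,i}\rangle$. This is the value that the solution extrapolates to the $i$-th vertex. It need not be a pseudo-expectation, since there may be no data near that vertex. The next lemma gives what we need in its place.

\begin{lemma}[Dual Certificate]\label{lem:dual}
Let $z\in(\cP_2^\circ)^k$ satisfy $\|z\|^2\preceq_41$, and let $\theta\in\{0,1/2\}$. Then
\[\sum_{i=1}^k\Lambda_i\big[(1+\theta)z_i-\theta z_i^2\big]\le(1+4\eta)k.\]
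\end{lemma}
\begin{proof}
Take the multipliers for $\theta$ from Definition~\ref{def:scattered}, and let $q_j=\lambda_j^\circ\circ z\in\cP_{2t}^\circ$. Setting $v=0$ in the definition and summing over $i$ gives $\sum_j\lambda_j(0)=k$. By Fact~\ref{fact:sos}(d),
\[\sum_j\pE_j[q_j]\ge-\sum_j\lambda_j(0)=-k\qquad\text{and}\qquad\sum_j\pE_0[q_j^2]\le1/\nu^2.\]
By \eqref{eq:c1}, \eqref{eq:c2} and the Cauchy--Schwarz inequality,
\[\sum_j\Big|\pE_j[q_j]-\langle L[q_j],\bB\bW_{*,j}\rangle\Big|\le\sum_j\Big(\sqrt{\xi_j}+\frac{\sqrt k}s\|\bF_{*,j}\|\Big)\sqrt{\pE_0[q_j^2]}\le2\epsilon\nu k\cdot\frac1\nu=2\epsilon k.\]
On the other hand, by linearity,
\[\sum_j\langle L[q_j],\bB\bW_{*,j}\rangle=\sum_i\Lambda_i\Big[\sum_j\bW_{ij}q_j\Big]=-(1-\tau)\sum_i\Lambda_i\big[(1+\theta)z_i-\theta z_i^2\big].\]
So the sum in the lemma is at most $(1+2\epsilon)k/(1-\tau)\le(1+4\eta)k$.
\end{proof}

Let $\bH=\bS^T\bB$, whose $i$-th column is $\Lambda_i[v]$. The cones $\Sigma_t$ and the constraints \eqref{eq:c1} and \eqref{eq:c2} are invariant under an orthogonal change of the variables $v$. Steps 2 and 3 commute with such a change, so the distribution of the output is unaffected by it. By the polar decomposition we may therefore assume from now on that \emph{$\bH$ is symmetric positive definite}. We will not use the symmetry of $\bS$ again. Call an eigenvalue of $\bH$ \emph{regular} if it lies in $[1/2,2]$, and let $r$ be the number of eigenvalues that are not regular.

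\begin{lemma}[The Mean Map is Nearly an Isometry]\label{lem:mean}
We have $\tr\bH\ge k$ and $r\le24\eta k$. The regular eigenvalues $\mu$ satisfy $\sum(\mu-1)^2\le32\eta k$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:feasible} gives $\det\bH\ge1$, and hence $\tr\bH\ge k$. Lemma~\ref{lem:dual} with $z=v$ and $\theta=0$ gives $\tr\bH\le(1+4\eta)k$. Thus the sum of $\mu-1-\ln\mu$ over all eigenvalues is at most $4\eta k$. This function is at least $(\mu-1)^2/8$ on $[1/2,2]$ and at least $1/6$ elsewhere.
\end{proof}

So far we have the simplex only up to a rotation. The inflated ball determines the rotation.

\begin{lemma}[Proximity of Subspaces]\label{lem:tensor}
$\|\bT_0-\sum_ie_i^{\otimes3}\|_F^2=O(\eta k)$.
\end{lemma}
\begin{proof}
Let $\bJ$ have columns $\Lambda_i[\Phi]$. It is the matrix of Step 2 multiplied on the right by $\bB$, so the two have the same column span. Its top block is $\bH/\sqrt2$, so it has rank $k$ and $\bJ^T\bJ-\bH^2/2$ is positive semidefinite. Write $\bJ=\bU\bQ$, where $\bU$ has orthonormal columns and $\bQ$ is positive definite. Then at most $r$ eigenvalues of $\bQ$ are smaller than $1/3$. Let $\bJ_0$ have the orthonormal columns $\Phi(e_i)$.

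The map $z=\bU^T\Phi$ is allowed in Lemma~\ref{lem:dual}, because $\|\Phi\|^2-\|z\|^2$ is a sum of squares and $1-\|\Phi\|^2=(1-\|v\|^2)(2+\|v\|^2)/2$. Taking $\theta=0$ gives
\[\tr\bQ=\tr(\bU^T\bJ)\le(1+4\eta)k.\]
Taking $z=v$ and $\theta=1/2$ gives $\sum_i\Lambda_i[v_i^2]\ge3\tr\bH-2(1+4\eta)k\ge(1-8\eta)k$. Therefore
\[\tr(\bJ_0^T\bJ)=\frac12\Big(\tr\bH+\sum_i\Lambda_i[v_i^2]\Big)\ge(1-4\eta)k.\]
Combining the two bounds,
\[\|(\bU-\bJ_0)\bQ^{1/2}\|_F^2=2\tr\bQ-2\tr(\bJ_0^T\bJ)\le16\eta k.\]
We expand in an eigenbasis of $\bQ$, and use $\|\bU-\bJ_0\|_2\le2$ for the small eigenvalues. This gives $\|\bU-\bJ_0\|_F^2\le48\eta k+4r$, and hence $\|\bU\bU^T-\bJ_0\bJ_0^T\|_F^2=O(\eta k)$. The lower left block of $\bJ_0\bJ_0^T$ is $\frac12\sum_i(e_i\otimes e_i)e_i^T$.
\end{proof}

Next we decompose the tensor. Contracting with a Gaussian vector that happens to have one large coordinate is an idea of Ma, Shi and Steurer \cite{MSS16}. Enforcing spectral bounds on the tensor beforehand follows Schramm and Steurer \cite{SS17}. We give a full proof because we need exactly $k$ vectors, with total squared error linear in the squared error of the tensor.

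\begin{lemma}[Rounding]\label{lem:round}
Suppose $\|\bT_0-\sum_io_i^{\otimes3}\|_F^2\le\rho$ for an orthonormal basis $o_1,\dots,o_k$ of $\R^k$. Given $\bT_0$ and $\zeta>0$, one can compute in time $\poly(k,1/\zeta)$ unit vectors $\widehat o_1,\dots,\widehat o_k$ such that, with probability at least $0.99$ and after reordering, $\sum_i\|\widehat o_i-o_i\|^2=O(\rho+\zeta)$.
\end{lemma}
\begin{proof}
Let $c=10^{-3}$. We may assume $\zeta\le c^2$. The procedure below commutes with rotations, so we may also assume $o_i=e_i$. For a symmetric tensor $\bT$, let $\bT(x)$ be the matrix obtained by contracting it with $x$.

Let $\bT$ be the Frobenius projection of $\bT_0$ onto the convex set of symmetric tensors with $\|\bT(x)\|_F\le\|x\|$ for all $x$. This set contains $\sum_ie_i^{\otimes3}$. So $\bT(x)=\diag(x)+\bD(x)$, where $\|\bD\|_F^2\le\rho$ and $\|\bD(x)\|_F\le2\|x\|$. Put $\delta_i=\|\bD(e_i)\|_F$, so that $\sum_i\delta_i^2\le\rho$. Call $i$ \emph{good} if $\delta_i\le c$. All but $O(\rho)$ indices are good.

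\emph{Candidates.} Repeat the following $\poly(k)$ times. Draw $g\sim\mathcal N(0,\bI_k)$, and use both signs of a top unit eigenvector of $\bT(g)$ as seeds. From a seed $x_0$, run $\lceil\log_2(k/\zeta)\rceil$ steps of $x\mapsto\bT(x)x/\|\bT(x)x\|$. Accept the result $x$ if it is defined, $\|x-x_0\|\le7c$, and $\|\bT(x)-xx^T\|_F\le13c$. Let $\mathcal L$ be a maximal set of accepted vectors with pairwise distances greater than $32c$.

Let $i$ be good, and let $x=e_i+y$ be a unit vector with $\|y\|\le1/20$. Since $2y_i=-\|y\|^2$,
\[\bT(x)x=(1-\|y\|^2)e_i+\bD(e_i)(e_i+2y)+\bT(y)y.\]
This is within $2\|y\|^2+1.1\delta_i$ of $e_i$. Normalizing at most doubles the distance, so the next iterate is within $\|y\|/5+2.2\delta_i\le1/20$ of $e_i$. Hence the result of the iteration satisfies
\begin{equation}\label{eq:converge}
\|x_0-e_i\|\le1/20\quad\Longrightarrow\quad\|x-e_i\|\le3\delta_i+\sqrt{\zeta/k}\le4c.
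\end{equation}

For every unit vector $y$ we have $\sum_l\|\bT(e_l)y\|^2=\|\bT(y)\|_F^2\le1$. A Gaussian series of symmetric $k\times k$ matrices with $\|\sum_l\bT(e_l)^2\|_2\le1$ has norm greater than $u$ with probability at most $2ke^{-u^2/2}$ \cite{Tro12}. Take $u=\sqrt{2\ln(4k)}$. Then $\|\sum_{l\ne i}g_l\bT(e_l)\|_2\le u$ with probability at least $1/2$. Independently, $g_i\ge u/c$ with probability $k^{-O(1)}$. When both events occur, $\|\bT(g)/g_i-e_ie_i^T\|_2\le2c$, so one of the two seeds is within $3c$ of $e_i$. By \eqref{eq:converge} its result is accepted, since $\|\bT(x)-xx^T\|_F\le\delta_i+3\|x-e_i\|\le13c$. With probability $0.99$ this happens for every good $i$.

By maximality, $\mathcal L$ then contains a vector $x^{(i)}$ within $36c$ of $e_i$. Its seed is within $43c<1/20$ of $e_i$, so $x^{(i)}$ satisfies the conclusion of \eqref{eq:converge}. Call the remaining members of $\mathcal L$ \emph{spurious}.

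Let $\Pi$ project onto the right singular vectors of $x\mapsto\bD(x)$ with singular value greater than $c$. Its rank is $O(\rho)$. If $x\in\mathcal L$ and $\|\Pi x\|\le c$, then $\|\bD(x)\|_F\le3c$, and so
\[\min_l\|x-e_l\|^2\le2-2\sum_lx_l^3=\|\diag(x)-xx^T\|_F^2\le(16c)^2.\]
At most one member of $\mathcal L$ is this close to a given $e_l$. Thus all but $O(\rho)$ spurious vectors have $\|\Pi x\|>c$.

\emph{Selection.} Choose weights $\omega\in[0,1]^{\mathcal L}$ with sum at most $k$ to maximize the concave function $\tr\bG^{1/2}$, where $\bG=\sum_x\omega_xxx^T$. Let $\rho'=\rho+\zeta$. If $\omega$ is the indicator of the vectors $x^{(i)}$, the objective is the nuclear norm of the matrix that they form. This is at least $\sum_{i\text{ good}}\langle x^{(i)},e_i\rangle\ge k-O(\rho')$. So at the optimum,
\[0\le\|\bG^{1/2}-\bI\|_F^2=\tr\bG+k-2\tr\bG^{1/2}\le\tr\bG-k+O(\rho').\]
Since $\tr\bG\le k$, we get both $\|\bG^{1/2}-\bI\|_F^2=O(\rho')$ and $\sum_x\omega_x\ge k-O(\rho')$. Consequently
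\[\sum_x\omega_x\|\Pi x\|^2=\|\bG^{1/2}\Pi\|_F^2\le2\|\Pi\|_F^2+2\|\bG^{1/2}-\bI\|_F^2=O(\rho').\]
The spurious vectors therefore have total weight $O(\rho')$, and $\sum_{i\text{ good}}(1-\omega_{x^{(i)}})=O(\rho')$. So the set $\{x:\omega_x>1/2\}$ differs from $\{x^{(i)}:i\text{ good}\}$ in $O(\rho')$ elements. Output this set, after adding or deleting $O(\rho')$ unit vectors to make its size $k$. The lemma follows from \eqref{eq:converge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Lemma~\ref{lem:mean}, $\bH^{-1}=\bI+\bY+\bZ$, where $\|\bY\|_F^2=O(\eta k)$ and $\bZ$ has rank at most $r$. Hence
\[\bS^{-T}=\bB\bH^{-1}=\bB+\bB\bY+\bB\bZ.\]
The matrix $\bB+\bB\bZ$ has at most $r$ singular values greater than $\Delta$. So $\clip_\Delta(\bB+\bB\bZ)-\bB$ has rank at most $2r$ and spectral norm at most $2\Delta$. Since $\clip_\Delta$ is $1$-Lipschitz,
\[\|\clip_\Delta(\bS^{-T})-\bB\|_F\le\Delta\|\bY\|_F+2\Delta\sqrt{2r}=O(\sqrt{\eta k})\,\Delta.\]
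By Lemmas~\ref{lem:tensor} and~\ref{lem:round}, $\|\widehat\bO-\bI\|_F=O(\sqrt{\eta k})$ after reordering the columns. Therefore
\[\|\widehat\bB-\bB\|_F\le\Delta\|\widehat\bO-\bI\|_F+\|\clip_\Delta(\bS^{-T})-\bB\|_F=O(\sqrt{\eta k})\,\Delta.\qedhere\]
\end{proof}

It remains to reduce the dimension from $d$ to $k$.

\begin{lemma}[Projection]\label{lem:project}
In time $\widetilde O(k\cdot\nnz(\bA)+(n+d)k^2)$ one can compute $\bV\in\R^{d\times k}$ with orthonormal columns such that, with probability $0.99$,
\[\|\bM-\bV\bV^T\bM\|_2\le3\|\bA-\bP\|_2/\sigma_k(\bW).\]
\end{lemma}
\begin{proof}
With this running time and probability, block Krylov iteration \cite{MM15} returns $\bV$ with $\|\bA-\bV\bV^T\bA\|_2\le2\sigma_{k+1}(\bA)$. Since $\bP$ has rank at most $k$, we have $\sigma_{k+1}(\bA)\le\|\bA-\bP\|_2$. So $\|(\bI-\bV\bV^T)\bM\bW\|_2\le3\|\bA-\bP\|_2$. Multiply on the right by the pseudoinverse of $\bW$.
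\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We may assume $\epsilon\le1/12$, since otherwise the zero matrix meets the bound. For a unit vector $v$, the multipliers for $\theta=0$ satisfy $\bW\lambda^\circ(v)=-(1-\tau)v$ and $\|\lambda^\circ(v)\|\le1/\nu$. Hence $\sigma_k(\bW)\ge\nu/2$, and Lemma~\ref{lem:project} gives $\|\bM-\bV\bV^T\bM\|_2\le6\epsilon s$. So the singular values of $\bB=\bV^T\bM$ lie in $[s/2,\Delta]$. The matrix $\bF=\bV^T(\bA-\bP)$ has $k$ rows, so $\|\bF\|_F\le\epsilon s\nu\sqrt k$. Apply Theorem~\ref{thm:core} to $\bV^T\bA$ with parameters $s/2$ and $2\epsilon$, and output $\bV\widehat\bB$.
\end{proof}

\section{Dirichlet Samples are Scattered}

We now construct the multipliers and prove Theorem~\ref{thm:main}. All degrees in this section are bounded by an absolute constant, so we write $\Sigma$ and $\preceq$ without subscripts. Fix $\theta\in\{0,1/2\}$ and $\tau_0\in(0,1/4]$.

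We use two estimates for a Gamma variable $Z$ with shape $\alpha\le1$ and scale $1$. For $0<u\le1$,
\begin{equation}\label{eq:gamma}
\E[Z\mid Z\le u]\le\alpha u\qquad\text{and}\qquad\Pr[Z\le u]\ge(u/e)^\alpha.
\end{equation}
Indeed, the density proportional to $x^{\alpha-1}$ on $[0,u]$ has mean at most $\alpha u$, and reweighting it by $e^{-x}$ lowers the mean. The second estimate follows from Jensen's inequality for this density and from $\Gamma(1+\alpha)\le1$.

\begin{lemma}[A Polynomial Change of Measure]\label{lem:tilt}
Let $Z_1,\dots,Z_k$ be independent Gamma variables of shape $\alpha\le1/100$. Let $X_l=Z_l/\alpha$ and $\tau_1=\E[X_l\mid Z_l\le\tau_0]\le\tau_0$. There is a polynomial $\lambda\in\Sigma$, whose coefficients are functions of $Z$, such that $\lambda(0)=1$, $|\lambda|\le\poly(k/\tau_0)$, and
\[\E\lambda=1,\qquad\E[X_l\lambda]=\tau_1+(1-\tau_1)\psi_\theta(v_l),\qquad\E\lambda^2\preceq(C_0/\tau_0)^\alpha,\]
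where $C_0\ge e$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $Y_l=(X_l-\tau_1)/(1-\tau_1)$, so that $\E Y_l=1$. We must arrange that $\E[Y_l\lambda]=\psi_\theta(v_l)$. Put
\[q=\Pr[Z_l>1/20],\qquad h_l=\one[Z_l>1/20]-q,\qquad\kappa=\E h_l^2=q(1-q),\qquad b=\E[Y_lh_l].\]
By \eqref{eq:gamma}, $q\le4\alpha\le0.04$ and $b\ge\E[X_lh_l]\ge1-1/20-q\ge0.91$. Hence
\[a:=\frac{(1+\theta)(1+\kappa)}{2b}\le1\qquad\text{and}\qquad0\le\gamma:=\frac{a(1-2q)(1+\theta)}2\le\frac{1+\theta}2.\]

\emph{Moving all coordinates but one.} For $i\in\{0,1,\dots,k\}$, let $H_i=a\sum_{l\ne i}v_lh_l$ and
\[\ell_i=\frac{(1-H_i)^2+\kappa\big(1-a^2\sum_{l\ne i}v_l^2\big)}{1+\kappa}=1+\frac{-2H_i+H_i^2-\E H_i^2}{1+\kappa}.\]
Then $\ell_i\in\Sigma$ and $\E\ell_i=1$. Using independence and $h_l^2=(1-2q)h_l+\kappa$, we get
\[\E[Y_l\ell_i]=1-(1+\theta)v_l+\gamma v_l^2\qquad\text{for }l\ne i.\]

\emph{Moving the remaining coordinate.} Let $\phi(x)=1+\theta-\gamma(1+x)$ and $f(x)=(1-x)\phi(x)$. We have
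\[\phi(x)=(1+\theta-2\gamma)+\gamma(1-x)\qquad\text{and}\qquad2(1+\theta)-f(x)=(1+x)(2\gamma+\phi(x)).\]
Since $1\pm v_i\in\Sigma$, it follows that $0\preceq f(v_i)\preceq3$. The random variables
\[g_i^-=\one[Z_i\le\tau_0]/\Pr[Z_i\le\tau_0]\qquad\text{and}\qquad g_i^+=1+2h_i/b\]
are nonnegative and have mean $1$. They satisfy $\E[Y_ig_i^-]=0$ and $\E[Y_ig_i^+]=3$. So
\[G_i=\big(1-f(v_i)/3\big)g_i^-+\big(f(v_i)/3\big)g_i^+\]
lies in $\Sigma$, is independent of $\ell_i$, and has $\E G_i=1$ and $\E[Y_iG_i]=f(v_i)$.

\emph{The multiplier.} Define
\[\lambda=(1-\|v\|^2)\,\ell_0+\sum_{i=1}^kv_i^2\,G_i\,\ell_i.\]
Then $\lambda\in\Sigma$, $\lambda(0)=1$, $\E\lambda=1$ and $|\lambda|\le\poly(k/\tau_0)$. Writing $x=v_l$, we have the identity
\[\E[Y_l\lambda]=x^2f(x)+(1-x^2)\big(1-(1+\theta)x+\gamma x^2\big)=(1-x)(1-\theta x).\]

\emph{The second moment.} Since $\E h_l^4\le\kappa\le q$, we have $\E H_i^2\preceq q$ and $\E H_i^4\preceq q+3q^2\le2q$. Thus
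\[\E\ell_i^2\preceq1+8\,\E H_i^2+2\,\E H_i^4\preceq1+12q\le e^{48\alpha}.\]
Also $\E(g_i^+)^2=1+4\kappa/b^2\le e^{20\alpha}$, and $\E(g_i^-)^2\le(e/\tau_0)^\alpha$ by \eqref{eq:gamma}. So Fact~\ref{fact:sos}(c) gives $\E G_i^2\preceq(e^{20}/\tau_0)^\alpha$. Applying Fact~\ref{fact:sos}(c) once more, with weights $1-\|v\|^2,v_1^2,\dots,v_k^2$, proves the claim with $C_0=e^{68}$.
\end{proof}

The lemma requires a small shape. We reach larger shapes by splitting each Gamma variable into independent pieces. Let
\[\chi=(C_0/\tau_0)^\beta-1,\qquad\text{so that}\qquad1/k\le\beta\le\chi\le\beta C_0/\tau_0.\]

\begin{lemma}[Dirichlet Samples are Scattered]\label{lem:dirichlet}
There are absolute constants $t$ and $C_1$ with the following property. Let $\bW$ consist of $N\ge(k/\tau_0)^{C_1}$ independent samples from $\Dir(\beta)$, where $\beta\in[1/k,1]$. With probability at least $0.99$, we have $\sigma_k(\bW)\ge\sqrt N/(2k\sqrt\beta)$, and $\bW$ is $(t,\nu,\tau)$-scattered with $\nu^2=N/(8k^2\chi)$ and some $\tau\le2\tau_0$.
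\end{lemma}
\begin{proof}
\emph{The population.} Take $100$ independent copies $(X^{(r)},\lambda^{(r)})$ from Lemma~\ref{lem:tilt}, with $\alpha=\beta/100$. Let $X$ be the average of the $X^{(r)}$, and let $\lambda=\prod_r\lambda^{(r)}$. The coordinates of $\beta X$ are independent Gamma variables of shape $\beta$. By independence,
\[\E[X_l\lambda]=\tau_1+(1-\tau_1)\psi_\theta(v_l)\qquad\text{and}\qquad\E(\lambda-1)^2\preceq\chi.\]
Let $R=\frac1k\sum_lX_l$ and $w=X/(kR)$. Then $w\sim\Dir(\beta)$ is independent of $R$. Moreover $\E R=1$ and $\E R^2=1+1/(k\beta)\le2$. Define $\mu_w=\E[R\lambda\mid w]\in\Sigma$. It satisfies $\mu_w(0)=1$, $|\mu_w|\le\poly(k/\tau_0)$ and $k\,\E[w_l\mu_w]=\E[X_l\lambda]$. The Cauchy--Schwarz inequality holds with a sum of squares as the difference of its two sides. Applying it to $\mu_w^\circ=\E[R(\lambda-1)\mid w]$ gives $\E(\mu_w^\circ)^2\preceq2\chi$.

Now let $\bar\mu_w=(1-\tau_0)\mu_w+\tau_0$ and $\tau=\tau_0+(1-\tau_0)\tau_1\le2\tau_0$. Then
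\[k\,\E[w_l\bar\mu_w]=\tau+(1-\tau)\psi_\theta(v_l).\]

\emph{The sample.} We use the slack $\tau_0$ to correct the sampling error exactly. Let $w_1,\dots,w_N$ be the samples, and define
\[\bC=\frac1N\sum_jw_jw_j^T,\qquad y(v)=\frac1N\sum_j\bar\mu_{w_j}w_j-\E[\bar\mu_ww],\qquad c_j=w_j^T\bC^{-1}y.\]
Consider the entries of $\bC$, the coefficients of $y$, and the coefficients of $\frac1N\sum_j(\mu_{w_j}^\circ)^2$, for both values of $\theta$. These are $\poly(k)$ averages of independent variables bounded by $\poly(k/\tau_0)$. If $C_1$ is large enough, Hoeffding's inequality shows that with probability $0.99$ all of them are within $N^{-1/3}$ of their means.

The least eigenvalue of $\E[ww^T]$ is $1/(k(k\beta+1))\ge1/(2k^2\beta)$. So for $C_1$ large enough, the least eigenvalue of $\bC$ is at least $1/(4k^2\beta)$, which gives the bound on $\sigma_k(\bW)$. Likewise $|c_j|\le\tau_0/k$ for all $j$, and $\frac1N\sum_j(\mu_{w_j}^\circ)^2\preceq3\chi$ by Fact~\ref{fact:sos}(b). Set
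\[\lambda_j=\frac kN\big(\bar\mu_{w_j}-c_j\big).\]
Then $\lambda_j\in\Sigma$, because $\tau_0-c_j\in\Sigma$. Since $\frac1N\sum_jc_jw_j=y$, we have $\sum_j\lambda_jw_j=k\,\E[\bar\mu_ww]$, as required. Finally,
\[\sum_j(\lambda_j^\circ)^2\preceq\frac{2k^2}{N^2}\sum_j\big((\mu_{w_j}^\circ)^2+(c_j^\circ)^2\big)\preceq\frac{2k^2}N\Big(3\chi+\frac1{k^2}\Big)\le\frac{8k^2\chi}N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As before, we may assume $\epsilon\le1/12$. Let $\tau_0=\epsilon^{2/3}$ and $N_0=\lceil100(k/\tau_0)^{C_1}\rceil\le N$. Appending columns does not decrease $\sigma_k$, so Lemma~\ref{lem:dirichlet} gives $\sigma_k(\bW)\ge\sqrt N/(2k\sqrt\beta)$. Compute $\bV$ by Lemma~\ref{lem:project}. Then $\|\bM-\bV\bV^T\bM\|_2\le6\epsilon s$, and the singular values of $\bB=\bV^T\bM$ lie in $[s/2,\Delta]$.

Keep each column independently with probability $N_0/N$. Let $\bX$ and $\bF$ be the kept columns of $\bV^T\bA$ and $\bV^T(\bA-\bP)$. By the Chernoff and Markov inequalities, the following hold with probability $0.97$. At least $N_0/2$ Dirichlet columns are kept, at most $100N_0n/N$ columns are kept in all, and
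\[\|\bF\|_F^2\le100\,\frac{N_0}N\,k\,\|\bA-\bP\|_2^2\le\frac{100\,\epsilon^2s^2N_0}{k\beta}.\]
The choice of columns is independent of the data. So by Lemma~\ref{lem:dirichlet}, the kept Dirichlet columns are $(t,\nu,\tau)$-scattered with $\nu^2=N_0/(16k^2\chi)$ and $\tau\le2\tau_0$. The same is then true of all the kept columns, whatever the adversary has done. Theorem~\ref{thm:core} applies with parameters $s/2$ and
\[\epsilon'=80\,\epsilon\sqrt{\chi/\beta}=O(\epsilon/\sqrt{\tau_0})=O(\epsilon^{2/3}).\]
Hence $\widehat\bM=\bV\widehat\bB$ has error $O(\sqrt{\epsilon'+\tau})\Delta+6\epsilon s=O(\epsilon^{1/3})\Delta$. The failure probabilities sum to less than $1/10$. After the projection, the algorithm handles only $\poly(k,1/\epsilon,n/N)$ columns, which gives the running time.
\end{proof}

The full matrix is used only to compute a low-rank approximation. Suppose that it satisfies the tail condition of \cite{BBKWZ21}, namely $\sum_{i>k}\sigma_i^2(\bA)\le\phi\,\sigma_{k+1}^2(\bA)$. Then the mixed spectral-Frobenius approximation used there also gives $\|\bA-\bV\bV^T\bA\|_2\le2\sigma_{k+1}(\bA)$. In that case the first term of the running time can be replaced by $\widetilde O(\nnz(\bA)+(n+d)\poly(k,\phi))$.

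\section{A Nearly Matching Lower Bound}

We finally prove Theorem~\ref{thm:lower-informal}. The construction reflects a small block of barycentric coordinates, and pays for this with a small shift of all the others. Few uniform points are close to any given facet, so the shift can be hidden in the noise.

\begin{theorem}[The Rate is Optimal]\label{thm:lower}
There is a constant $c>0$ with the following property. Let $0<\epsilon<c$, let $k$ be sufficiently large in terms of $\epsilon$, and let $k^3\le N\le\exp(k^{1/3})$. Consider Definition~\ref{def:model} with $d=k$, $n=2N$, $\beta=1$, $s=1/2$ and $\Delta=2$. For every estimator there are a matrix $\bM$ and an adversary such that, with probability at least $0.4$,
\[\dist(\widehat\bM,\bM)\ge c\,\epsilon^{1/3}\big/\sqrt{\ln(1/\epsilon)}.\]
\end{theorem}
\begin{proof}
Let $u=c_1\epsilon^{2/3}$ for a small constant $c_1$. Let $a=6\ln(1/u)$ and $m=\lfloor uk/(4a)\rfloor$. Writing $\bar x=\frac1k\sum_ix_i$, define a linear map $\bR$ by
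\[(\bR x)_i=a\bar x-x_i\quad(i\le m),\qquad(\bR x)_i=x_i-\frac1{k-m}\sum_{l\le m}(a\bar x-2x_l)\quad(i>m).\]
This map preserves the sum of the coordinates and satisfies $\bR^2=\bI$. It differs from a diagonal sign matrix by $O(a\sqrt{m/k})=O(\sqrt{au})$ in spectral norm, so its singular values lie in $[1/2,2]$. For $i\le m$ we have $\bR_{ii}\le-1/2$. Each of the first $m$ columns is therefore at distance at least $1/2$ from every $e_l$, and
\begin{equation}\label{eq:far}
\dist(\bR,\bI)\ge\tfrac12\sqrt{m/k}=\Omega\big(\epsilon^{1/3}/\sqrt{\ln(1/\epsilon)}\big).
\end{equation}

We claim that if $\bW_1$ consists of $N$ uniform samples, then with probability $0.99$ there is a column-stochastic $\bY_1$ with
\begin{equation}\label{eq:close}
\|\bY_1-\bR\bW_1\|_2\le\epsilon\sqrt N/(4k).
\end{equation}
Write a sample as $w=X/\|X\|_1$, where $X$ has independent standard exponential coordinates. Except with probability $e^{-\Omega(\sqrt k)}$ we have $\bar X\in[1/2,2]$ and $\|X\|\le2\sqrt k$. Assume that this holds for all $N$ samples. Then $(\bR X)_i\ge a/2-X_i$ for $i\le m$, and $(\bR X)_i\ge X_i-u$ for $i>m$. Define a correction $r\in\R^k$ by
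\[r_i=\begin{cases}\max(X_i-a/2,0)-\dfrac{u^3}{1-1/e}\,\one[X_i\le1]&\text{if }i\le m,\\[2mm]u\,\one[X_i\le3u]-ue^{3u}\,\one[3u<X_i\le6u]&\text{if }i>m.\end{cases}\]
The $r_i$ are independent, with $\E r_i=0$, $\E r_i^2=O(u^3)$ and $\E r_i^4=O(1)$. Let $\bQ$ have the $N$ corrections as columns. Then $\E\|\bQ\bQ^T/N-\E[rr^T]\|_F^2=O(k^2/N)=O(1/k)$. So for large $k$, we have $\|\bQ\|_2=O(u^{3/2}\sqrt N)$ with probability $0.995$.

The vector $Y=\bR X+r$ is nonnegative. Since $r_i\ge-2u$, we have $\|Y\|_1\ge k/4$, and also $\|Y\|=O(\sqrt k)$. So $y=Y/\|Y\|_1$ is a probability vector with $\|y\|=O(1/\sqrt k)$, and
\[y-\bR w=\frac{r-\langle\one,r\rangle\,y}{\|X\|_1}.\]
Let $\bY_1$ have the vectors $y$ as columns. Bounding the second term in Frobenius norm,
\[\|\bY_1-\bR\bW_1\|_2\le\frac2k\Big(\|\bQ\|_2+O(k^{-1/2})\,\|\bQ^T\one\|\Big)=O\big(u^{3/2}\sqrt N/k\big).\]
This proves \eqref{eq:close} when $c_1$ is small enough.

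Let $(\bW_2,\bY_2)$ be an independent copy of $(\bW_1,\bY_1)$, and let $\bA=[\bW_1,\ \bR\bW_2]$. When \eqref{eq:close} holds for both copies, this matrix arises in the model in two ways. One has $\bM=\bI$ and $\bW=[\bW_1,\bY_2]$. The other has $\bM=\bR$ and $\bW=[\bY_1,\bW_2]$, with perturbation $[\bR(\bR\bW_1-\bY_1),\,0]$. In both cases the perturbation satisfies Assumption~\eqref{a:noise}. When \eqref{eq:close} fails, let the adversaries act in any permitted way. The estimator thus sees the same input in the two cases with probability at least $0.98$. By the triangle inequality, in one of the cases its error is at least half of the bound \eqref{eq:far} with probability at least $0.49$.
\end{proof}

\begin{thebibliography}{LWMCW18}
\small

\bibitem[AFHKL12]{AFHKL12} A.~Anandkumar, D.~P. Foster, D.~Hsu, S.~M. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In \emph{NIPS}, 2012.

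\bibitem[AG21]{AG21} M.~Abdolali and N.~Gillis. Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. \emph{SIAM J. Math. Data Sci.}, 2021. arXiv:2007.11446.

\bibitem[AGKM12]{AGKM12} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{STOC}, 2012.

\bibitem[AGR13]{AGR13} J.~Anderson, N.~Goyal, and L.~Rademacher. Efficient learning of simplices. In \emph{COLT}, 2013.

\bibitem[BBKWZ21]{BBKWZ21} A.~Bakshi, C.~Bhattacharyya, R.~Kannan, D.~P. Woodruff, and S.~Zhou. Learning a latent simplex in input-sparsity time. In \emph{ICLR}, 2021. arXiv:2105.08005.

\bibitem[BGS25]{BGS25} G.~Barbarino, N.~Gillis, and S.~Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

\bibitem[BK20]{BK20} C.~Bhattacharyya and R.~Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. In \emph{SODA}, 2020.

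\bibitem[BKK23]{BKK23} C.~Bhattacharyya, R.~Kannan, and A.~Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem[BKS15]{BKS15} B.~Barak, J.~A. Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In \emph{STOC}, 2015.

\bibitem[BNJ03]{BNJ03} D.~M. Blei, A.~Y. Ng, and M.~I. Jordan. Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.}, 2003.

\bibitem[BvH16]{BvH16} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.

\bibitem[FK01]{FK01} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 2001.

\bibitem[FMHS15]{FMHS15} X.~Fu, W.-K. Ma, K.~Huang, and N.~D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.}, 2015.

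\bibitem[GZ15]{GZ15} R.~Ge and J.~Zou. Intersecting faces: Non-negative matrix factorization with new guarantees. In \emph{ICML}, 2015.

\bibitem[HSS14]{HSS14} K.~Huang, N.~D. Sidiropoulos, and A.~Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.}, 2014.

\bibitem[KSS18]{KSS18} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.

\bibitem[LMLCA15]{LMLCA15} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.}, 2015.

\bibitem[LWMCW18]{LWMCW18} C.-H. Lin, R.~Wu, W.-K. Ma, C.-Y. Chi, and Y.~Wang. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. \emph{SIAM J. Imaging Sci.}, 2018.

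\bibitem[MM15]{MM15} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.

\bibitem[SS17]{SS17} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. In \emph{COLT}, 2017.

\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\end{thebibliography}

\end{document}
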